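\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\KL[2]{{\rm D_{KL}}[{#1}\,\|\,{#2}]}
\newcommand\JS[2]{{\rm D_{JS}}[{#1}\,\|\,{#2}]}
\newcommand\JSW[2]{{\rm D}_{\rm JS}^{\pi}[{#1}\,\|\,{#2}]}
\newcommand\MI{{\rm I}[U;V]}
\newcommand\MIJS{{\rm I_{JS}}[U;V]}
\newcommand\E{\mathbb{E}}

\title{From Jensen--Shannon to Kullback--Leibler by Jensen's Inequality:\\
A Short Proof of the Optimal Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Jensen--Shannon divergence (JSD) often replaces the Kullback--Leibler
divergence (KLD) in objectives that aim to maximize Mutual Information (MI).
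Dorent, Golland and Wells justified this practice by finding the optimal lower
bound on the KLD in terms of the JSD. Their proof combines the
Harremo\"es--Vajda joint range theorem, the sign of a Jacobian determinant, and
an open mapping argument. We give a proof that needs none of these. The JSD is
the mean of a concave function of the log-likelihood ratio, and the KLD is the
mean of the log-likelihood ratio itself. The optimal bound is Jensen's
inequality for this function, whose concavity follows from one
differentiation. The argument applies directly to arbitrary distributions. It
also identifies all cases of equality, extends to the weighted JSD, and shows
that the bound on MI is attained at every finite value.
\end{abstract}

\section{Introduction}

The Mutual Information (MI) of two random variables $U$ and $V$ compares their
joint law with the product of their marginals through the Kullback--Leibler
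divergence (KLD). Representation learning methods such as Deep
InfoMax~\cite{hjelm} make the same comparison through the Jensen--Shannon
divergence (JSD), which is bounded and can be estimated with a binary
classifier. The two measures of dependence are
\begin{equation}
  \MI \doteq \KL{p_{UV}}{p_U\otimes p_V},
  \qquad
  \MIJS \doteq \JS{p_{UV}}{p_U\otimes p_V}.
\end{equation}

Dorent, Golland and Wells~\cite[Theorem~4.1]{dgw} determined how large the KLD
must be when the JSD is known. For all distributions $p$ and $q$,
\begin{equation}
  \Xi\left(\JS{p}{q}\right) \leq \KL{p}{q},
  \qquad\text{where}\quad
  \Xi^{-1}(y) = \JS{B(1)}{B(e^{-y})}, \quad y\geq 0,
  \label{eq:intro}
\end{equation}
and $B(\theta)$ is the Bernoulli distribution with mean $\theta$. The function
$\Xi$ cannot be improved at any point. Their proof, the only earlier one we
know of, reduces the problem to two Bernoulli distributions and then locates
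the boundary of the image of a map of two variables.

In this work, we show that \eqref{eq:intro} is an instance of Jensen's
inequality. The closed formula for $\Xi^{-1}$ defines a concave function
$\psi$ on the whole real line, and with $\ell=\log(p/q)$,
\begin{equation}
  \JS{p}{q} \;=\; \E_p\left[\psi(\ell)\right]
  \;\leq\; \psi\left(\E_p[\ell]\right)
  \;=\; \psi\left(\KL{p}{q}\right).
  \label{eq:chain}
\end{equation}
The first equality is the definition of the JSD with $p$ factored out of the
integrand. Optimality comes from the same line, because $\ell$ is constant
under $p$ for the Bernoulli pairs in \eqref{eq:intro}.

Section~\ref{sec:related} compares this argument with earlier ones, and
Section~\ref{sec:background} fixes notation. Section~\ref{sec:main} states the
bound and its weighted version, Section~\ref{sec:tight} treats tightness for
MI, and Section~\ref{sec:conclusion} concludes. The complete proof of the bound
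is in Appendix~\ref{app:main}.

\section{Related work}
\label{sec:related}

\textbf{Joint ranges and the original proof:} Harremo\"es and
Vajda~\cite{hv} showed that the joint range of two $f$-divergences is the
convex hull of their joint range over Bernoulli pairs. Guntuboyina, Saha and
Schiebinger~\cite{gss} obtained finite-dimensional reductions for several
divergences at once. Starting from~\cite{hv}, the proof
in~\cite[Appendix~B.1]{dgw} computes the Jacobian of the map that sends two
Bernoulli parameters to their JSD and KLD. Changes of variables and an
auxiliary integral reduce the sign of its determinant to $\sinh r>r$. An open
mapping argument then places the lower envelope on the image of an edge of the
parameter triangle. Passing to the convex hull implicitly uses one more fact,
that this envelope is convex.

Our proof keeps only this last ingredient, in the form of the concavity of
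$\psi$ on $\mathbb{R}$. The closed formula for $\Xi^{-1}$ and its derivative
both appear in~\cite{dgw} for $y\geq0$, where the derivative serves to show
that $\Xi$ is well defined and increasing. What we add is that the same
formula, read on all of $\mathbb{R}$, is a concave integrand for the JSD of an
arbitrary pair.

\medskip\noindent
\textbf{Jensen's inequality for the log-likelihood ratio:} Expressing an
$f$-divergence through the law of $\ell$ is standard; see Sason and
Verd\'u~\cite{sv}. Applying Jensen's inequality to $\ell$ is also classical.
The model for our argument is the estimate
$\int\sqrt{pq}=\E_p[e^{-\ell/2}]\geq e^{-\KL{p}{q}/2}$, which is used to prove
the Bretagnolle--Huber inequality (see~\cite{bh} and~\cite[Lemma~2.6]{tsybakov}).

\medskip\noindent
\textbf{Upper bounds on the Jensen--Shannon divergence:} The closest earlier
convexity arguments treat the two halves of the JSD separately.
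Crooks~\cite{crooks} bounded the JSD in this way by a function of the
symmetrized KLD. A known bound on the skew divergence, reproved by Nishiyama
and Sason~\cite[Theorem~3 and Corollary~4]{ns}, gives
\begin{equation}
  \JS{p}{q} \leq \log 2
  -\tfrac12\log\left(1+e^{-\KL{p}{q}}\right)
  -\tfrac12\log\left(1+e^{-\KL{q}{p}}\right).
\end{equation}
These bounds involve the reverse divergence $\KL{q}{p}$. It is infinite for the
extremal pairs in \eqref{eq:intro} with $y>0$, so the last term is lost
exactly where it is needed. We instead write both halves as expectations under
$p$ and apply Jensen's inequality to their sum. None of the results cited in
this section is used in our proofs.

\section{Log-likelihood ratio and Jensen's inequality}
\label{sec:background}

Let $p$ and $q$ be probability distributions on an arbitrary measurable space.
We identify them with their densities with respect to a common dominating
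measure $\lambda$, for instance their sum. Logarithms are natural. With
$m\doteq\frac12(p+q)$,
\begin{equation}
  \KL{p}{q} \doteq \int p\log\frac{p}{q}\,d\lambda,
  \qquad
  \JS{p}{q} \doteq \tfrac12\KL{p}{m}+\tfrac12\KL{q}{m}.
\end{equation}
As usual, a term $a\log(\cdot)$ is zero when $a=0$, and $a\log(a/0)=+\infty$
when $a>0$. The KLD takes values in $[0,+\infty]$. The JSD takes values in
$[0,\log2]$, since $p,q\leq 2m$.

The \emph{log-likelihood ratio} is $\ell\doteq\log(p/q)$, defined on
$\{p>0\}$. If $\KL{p}{q}<\infty$, then $q>0$ almost everywhere on this set, and
under $p$ the variable $\ell$ is integrable with mean $\KL{p}{q}$. We allow
$q$ to put mass on $\{p=0\}$.

Our only tool is the following elementary form of Jensen's inequality.

\begin{theorem}[Jensen's inequality]
\label{thm:jensen}
If $f:\mathbb{R}\to\mathbb{R}$ is differentiable and strictly concave, and $X$
is an integrable random variable, then $\E[f(X)]\leq f(\E[X])$. Equality holds
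if and only if $X$ is almost surely constant.
\end{theorem}

To see this, put $a=\E[X]$ and take expectations in
$f(X)\leq f(a)+f'(a)(X-a)$, which is strict unless $X=a$.

\section{Concavity in the log-likelihood ratio gives the optimal bound}
\label{sec:main}

\subsection{The bound for arbitrary distributions}

We want to write the JSD, like the KLD, as an expectation under $p$. Expanding
its definition gives
\begin{equation}
  \JS{p}{q} = \log 2-\frac12\int
  \left[p\log\frac{p+q}{p}+q\log\frac{p+q}{q}\right]d\lambda .
  \label{eq:expand}
\end{equation}
The integrand vanishes where $p=0$. Elsewhere it is $p$ times a function of
$\ell$, which leads us to define
\begin{equation}
  \psi(y) \doteq \log 2-\tfrac12
  \left[\log(1+e^{-y})+e^{-y}\log(1+e^{y})\right],
  \qquad y\in\mathbb{R}.
  \label{eq:psi}
\end{equation}
This function is increasing and concave, so the chain \eqref{eq:chain} applies.
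The result is the theorem of~\cite{dgw}, which consists of parts (i)--(iii)
below, together with a description of all equality cases.

\begin{theorem}
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] For $y\geq0$, we have $\JS{B(1)}{B(e^{-y})}=\psi(y)$. This function
of $y$ has a strictly increasing inverse $\Xi:[0,\log2)\to[0,\infty)$.
\item[(ii)] With the convention $\Xi(\log2)=+\infty$, all probability
distributions $p$ and $q$ satisfy
\begin{equation}
  \Xi\left(\JS{p}{q}\right)\leq\KL{p}{q}.
  \label{eq:main}
\end{equation}
\item[(iii)] The bound is optimal: for every $x\in[0,\log2)$, the pair
$p=B(1)$, $q=B(e^{-\Xi(x)})$ has JSD equal to $x$ and KLD equal to $\Xi(x)$.
\item[(iv)] When $\KL{p}{q}<\infty$, equality holds in \eqref{eq:main} if and
only if $\ell$ is $p$-almost surely constant.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Taking $p=p_{UV}$ and
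$q=p_U\otimes p_V$ gives $\Xi(\MIJS)\leq\MI$.

\subsection{The bound for unequal weights}

A classifier trained on unbalanced classes is associated with the weighted JSD
of Lin~\cite{lin}. For $\pi\in(0,1)$ and $m_\pi\doteq\pi p+(1-\pi)q$, it is
\begin{equation}
  \JSW{p}{q}\doteq\pi\,\KL{p}{m_\pi}+(1-\pi)\,\KL{q}{m_\pi}.
\end{equation}
The weights only shift and rescale $\psi$, so the same pairs remain extremal
(proof in Appendix~\ref{app:weighted}).

\begin{corollary}
\label{cor:weighted}
If $y=\KL{p}{q}<\infty$, then $\JSW{p}{q}\leq\JSW{B(1)}{B(e^{-y})}$. Equality
holds if and only if $\ell$ is $p$-almost surely constant.
\end{corollary}

\section{Tightness for Mutual Information}
\label{sec:tight}

One may ask whether the bound improves when $p$ is a joint law and $q$ is the
product of its marginals. In~\cite[Appendix~D]{dgw}, equality is shown at the
values $\MI=\log k$, by taking $U=V$ uniform on $k$ points.
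Theorem~\ref{thm:main}(iv) lets us fill in the remaining values.

Fix $y\geq0$. Let $U$ and $W$ be independent and uniform on $[0,1)$ and
$[0,e^{-y})$ respectively, and let $V=U+W \bmod 1$. Both $U$ and $V$ are
uniform on $[0,1)$. Their joint density is $e^y$ where $(v-u)\bmod 1<e^{-y}$
and zero elsewhere. Hence $\ell=y$ almost surely under $p_{UV}$, and
\begin{equation}
  \Xi\left(\MIJS\right)=\MI=y .
\end{equation}
So $\Xi$ is optimal at every point in the MI setting as well.

\section{Conclusion}
\label{sec:conclusion}

The optimal bound of Dorent, Golland and Wells follows from one rewriting of
the JSD, one derivative, and Jensen's inequality. The proof also explains the
shape of the bound. The function $\Xi^{-1}$ is the integrand of the JSD,
written in terms of the log-likelihood ratio, and the extremal pairs are those
for which this ratio is constant under $p$.

\appendix

\section{Appendix: Proofs}

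\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first verify the two facts about $\psi$ that enter \eqref{eq:chain}.

\begin{lemma}
\label{lem:identity}
If $\KL{p}{q}<\infty$, then $\JS{p}{q}=\E_p[\psi(\ell)]$.
\end{lemma}

\begin{proof}
Consider the integrand in \eqref{eq:expand}. Where $p=0$, its first term is
zero by convention and its second is $q\log1=0$. Almost everywhere on
$\{p>0\}$ we have $q=pe^{-\ell}$ with $\ell$ finite, so the integrand equals
\[
  p\left[\log(1+e^{-\ell})+e^{-\ell}\log(1+e^{\ell})\right]
  =2p\left[\log2-\psi(\ell)\right].
\]
Substituting this into \eqref{eq:expand} gives the claim.
\end{proof}

\begin{lemma}
\label{lem:concave}
The function $\psi$ is strictly increasing and strictly concave on
$\mathbb{R}$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:psi} gives
\[
  2\psi'(y)
  =\frac{1}{1+e^{y}}+e^{-y}\log(1+e^{y})-\frac{1}{1+e^{y}}
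  =\int_0^1\frac{ds}{1+se^{y}},
\]
which is positive and strictly decreasing in $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:psi}, $\psi(0)=0$ and $\psi(y)\to\log2$ as $y\to\infty$. Being
continuous and strictly increasing, the restriction of $\psi$ to $[0,\infty)$
has a strictly increasing inverse $\Xi:[0,\log2)\to[0,\infty)$. For $p=B(1)$
and $q=B(e^{-y})$ with $y\geq0$, we have $\ell=y$ almost surely under $p$. The
KLD of this pair is therefore $y$, and its JSD is $\psi(y)$ by
Lemma~\ref{lem:identity}. This proves (i) and (iii).

Now let $p$ and $q$ be arbitrary. If $\KL{p}{q}=\infty$, then \eqref{eq:main}
is trivial. Otherwise, the two lemmas and Theorem~\ref{thm:jensen} give
\[
  \JS{p}{q}=\E_p[\psi(\ell)]\leq\psi\left(\E_p[\ell]\right)
  =\psi\left(\KL{p}{q}\right),
\]
with equality if and only if $\ell$ is $p$-almost surely constant. Applying
$\Xi$ proves (ii) and (iv).
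\end{proof}

\subsection{Proof of Corollary~\ref{cor:weighted}}
\label{app:weighted}

\begin{proof}
Let $h=-\pi\log\pi-(1-\pi)\log(1-\pi)$ and $c=\log\frac{\pi}{1-\pi}$. By
definition,
\[
  \JSW{p}{q}=h-\int\left[\pi p\log\frac{m_\pi}{\pi p}
  +(1-\pi)q\log\frac{m_\pi}{(1-\pi)q}\right]d\lambda .
\]
The integrand is that of \eqref{eq:expand} with $p$ and $q$ replaced by $\pi p$
and $(1-\pi)q$, whose log-ratio is $\ell+c$. The pointwise computation in
Lemma~\ref{lem:identity} thus gives
\[
  \JSW{p}{q}=h-2\pi\log2+2\pi\,\E_p[\psi(\ell+c)].
\]
By Lemma~\ref{lem:concave} and Theorem~\ref{thm:jensen}, this is at most
$h-2\pi\log2+2\pi\,\psi(y+c)$, with equality if and only if $\ell$ is
$p$-almost surely constant. The pair $B(1)$, $B(e^{-y})$ has $\ell=y$, so its
weighted JSD equals this upper bound.
\end{proof}

\end{document}
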